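# The outer spectral boundary of sign-symmetric sparse random matrices with feedback cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypotrochoid is predicted to bound the eigenvalues of a sparse random digraph built from directed $k$-cycles. For disordered networks this prediction rests on an effective medium approximation. Here we find the exact boundary for bounded-degree networks made of independent random layers of weighted cycles. The weights are bounded, and their law is invariant under flipping two signs on a cycle. In any connected neighbourhood of infinity where the Green's functions of the limiting tree stay uniformly bounded, the boundary is governed by their mean-square growth rate $\Lambda$. With high probability, compact subsets of $\{\Lambda<1\}$ contain no eigenvalue, and eigenvalues approach every point of its boundary within that neighbourhood. If each cycle is absent with positive probability, the only other obstruction comes from finite clusters, and we obtain the entire outer boundary at any strength of disorder. For weights $\pm1$ and $k\ge3$, the hypotrochoid is exact for regular graphs with positive feedback and is correct to leading order at large degree. At large degree, equal amounts of positive and negative feedback do not cancel, but produce $2k$ lobes.

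---

The stability of a large network of interacting units is decided by the outermost eigenvalues of a non-Hermitian matrix. For dense matrices with correlated pairs of entries, the bulk of the spectrum is described by the elliptic law [1]. Aceituno, Rogers and Schomerus [2] proposed that longer feedback cycles replace the ellipse by a hypotrochoid, in dense and sparse systems alike. Their sparse derivation extends a calculation for regular graphs [3] by replacing the disordered surroundings of a node with an effective medium. They close by observing that this does not fully cover sparse networks that mix positive and negative feedback.

Earlier work on sparse spectral boundaries is of three kinds. The cavity method locates the boundary at the instability of a particular solution of its recursions [4]. This criterion is used for ecological and other networks [5], and large-degree corrections have been computed [6], but these arguments are not rigorous. Rigorous results mostly concern oriented networks without planted cycles. They include bounds on the outermost eigenvalues [7], limiting spectral laws [8,9], and recent results on the edge [10] and on the second eigenvalue [11]. In that setting the diagonal Green's function of the limiting tree is simply $1/z$, and the edges obtained are circles. Lastly, strong convergence [12] confines the nontrivial eigenvalues of homogeneous random lifts to the spectrum of the limiting operator. It does not show that they reach its boundary, and we will see that in the presence of disorder they need not.

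Here we prove the cavity criterion, in both directions, for sign-symmetric networks with disordered feedback. The Green's functions are then random analytic functions, and the boundary depends on their whole distribution. We also identify where the criterion stops applying, which determines the outer boundary of every diluted ensemble in our class.

*Networks of cycles.*—Fix $d\ge2$, integers $k_1,\dots,k_d\ge1$, and compactly supported probability laws $\nu_j$ on $\mathbb C^{k_j}$ that are invariant under cyclic shifts. Let $N\to\infty$ through common multiples of the $k_j$. In each of $d$ independent *layers*, partition $N$ nodes uniformly at random into directed cycles of length $k_j$, called *motifs*. Each motif receives an independent vector of edge weights with law $\nu_j$. The entry $M_{uv}$ is the sum of the weights of the edges from $u$ to $v$. The product $\omega_a$ of the weights of a motif $a$ is its *feedback*.

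Except in Proposition 4, we assume *sign symmetry*: $\nu_j$ is invariant under
$$
(w_i)\mapsto(\eta_iw_i\eta_{i+1}),\qquad \eta_i=\pm1,\quad i\in\mathbb Z/k_j\mathbb Z .
$$
This is the sparse counterpart of zero-mean entries, and it does not restrict the law of the feedback. Layers with $k_j=1$ give diagonal disorder, and layers with $k_j=2$ give reciprocal pairs, such as predator–prey interactions. An atom of $\nu_j$ at $0$ makes the degrees fluctuate.

We write w.h.p. for "with probability tending to one". An open subset of the Riemann sphere is *spectrum-free* if each of its compact subsets w.h.p. contains no eigenvalue of $M$. The *outer spectral boundary* is the boundary of the largest connected spectrum-free set containing $\infty$.

*The spectral boundary.*—The factor graph $\mathcal G$ joins each motif to its nodes. Its edges are *incidences* $e=(v,a)$. Let $w_e$ be the weight of the edge of $a$ leaving $v$, and let $e^+$ be the incidence of $a$ at the head of that edge. Distances are measured in the factor graph, and a *loop* is a simple closed path in it.

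The universal cover of each component of $\mathcal G$ is a fixed tree $\mathcal T$. A *configuration* assigns to the motifs of $\mathcal T$ weight vectors from the supports of the $\nu_j$. It defines a bounded operator $M_{\mathcal T}$. For large $|z|$, put $G_{uv}=(z-M_{\mathcal T})^{-1}_{uv}$ and $G_v=G_{vv}$. For $e=(v,a)$, let the cavity field $g_e$ be the value of $G_v$ after deleting the motif $a$. Schur complements give
$$
\frac1{G_v}=z-\sum_{e\ni v}\sigma_e,\qquad 
\frac1{g_e}=\frac1{G_v}+\sigma_e,\qquad 
\sigma_e=\omega_a\prod_{f\in a,\,f\ne e}g_f. \tag{1}
$$
In particular, these functions depend on the weights only through the feedbacks.

A *step* is an ordered pair $(e,f)$ of distinct incidences of one motif. If the motif is in layer $j$ and $f=e^{+i}$ with $1\le i<k_j$, the step has *letter* $(j,i)$ and amplitude
$$
b(e,f)=\prod_{l=0}^{i-1}w_{e^{+l}}\,g_{e^{+(l+1)}} .
$$
A *walk* $\gamma$ is a sequence of $|\gamma|$ steps, each starting at the node where the previous one ended, but in a different layer. It is determined by its initial node and its *word* of letters. Let $\Gamma(\gamma)$ be the product of its amplitudes. If $\gamma$ is the walk from $u$ to $v$ in $\mathcal T$, decomposing directed paths at their last exits gives $G_{uv}=G_u\Gamma(\gamma)$.

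A connected open set $U\ni\infty$ is *tame* if all $G_v$, $g_e$ and $\Gamma(\gamma)$ extend holomorphically to $U$ and are bounded on each compact subset, uniformly over configurations, $v$, $e$ and $\gamma$. With independent weights on $\mathcal T$ and a fixed initial node, define on $U$
$$
q(\gamma)=\mathbb E|\Gamma(\gamma)|^2,\qquad S_n=\sum_{|\gamma|=n}q(\gamma),\qquad \Lambda(z)=\lim_{n\to\infty}S_n(z)^{1/n}. \tag{2}
$$
The limit exists and is continuous (Appendix A). The condition $\Lambda<1$ is the cavity stability criterion, in the form that perturbations decay in the mean.

**Theorem 1.** *Let $U$ be tame, and let $\Omega=\{z\in U:\Lambda(z)<1\}$.*

*(i) The set $\Omega$ is spectrum-free.*

*(ii) Every fixed neighbourhood of a point of $U\cap\partial\Omega$ contains an eigenvalue of $M$ w.h.p.*

Let $\Omega_\infty$ be the component of $\Omega$ containing $\infty$. Whenever its closure lies in $U$, the theorem identifies $\partial\Omega_\infty$ as the outer spectral boundary.

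For (i), we absorb all the feedback into the weights of a non-backtracking matrix and count walks (Appendices A and B). For (ii), we expand $\log\det$ as a random series over loops (Appendix C). A gap in the spectrum would continue this series across $\partial\Omega$, and so make its Taylor coefficients of order $\log N$ polynomially small in $N$. We show instead that one of them has conditionally Gaussian fluctuations of size at least $N^{-o(1)}$. This is a finite-$N$ version of the natural boundary of a random power series [13], and it needs no bound on the least singular value. Series over loops are also used to exclude outliers in [7,14].

*Diluted networks.*—A *cluster* is a finite connected arrangement of nodes and motifs such that the weights lie in the supports of the $\nu_j$, each node is in at most one motif per layer, and the factor graph has at most one loop. Let $\mathcal S$ be the closure of the set of eigenvalues of all clusters. Let $U_{\rm cl}$ be the component of its complement containing $\infty$.

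**Theorem 2.** *The set $U_{\rm cl}$ is tame. If $\nu_j(\{0\})>0$ for every $j$, then the outer spectral boundary is exactly $\partial\Omega_\infty$, where $\Omega_\infty$ is the component of $\infty$ in*
$$
\{z\in U_{\rm cl}:\Lambda(z)<1\}.
$$
*A fixed neighbourhood of a point of $\partial\Omega_\infty$ then contains an eigenvalue with probability tending to one if the point lies in $U_{\rm cl}$, and bounded away from zero otherwise.*

There is no assumption on the size of the degrees or of the disorder. The outer boundary has only two sources: finite clusters, and the loss of square summability on the tree. The proof is in Appendix D.

*Hypotrochoid spectra.*—Let all layers have the same length $k\ge3$. Each motif is present with probability $p\in(0,1]$, and has zero weights otherwise. A present motif has feedback $\pm1$ with mean $\mu$, and weights $\pm1$ that are uniform given the feedback. Put $\hat d=p(d-1)$, and define $t>0$ by $\hat d\,(t^2+t^4+\dots+t^{2k-2})=1$. The effective medium prediction is
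$$
z_b(\varphi)=t^{-1}e^{-i\varphi}+\mu\,\hat d\,t^{k-1}e^{i(k-1)\varphi}. \tag{3}
$$
The set $\{|z|>r_0\}$ is tame, where $r_0=\frac{k}{k-1}[(d-1)(k-1)]^{1/k}$.

**Corollary 3.** *In this ensemble, with $N\to\infty$ taken first, the following hold.*

*(a) If $p=\mu=1$, then for every $d\ge2$ the outer spectral boundary is exactly (3).*

*(b) For fixed $k,p,\mu$ and large $d$, the outer spectral boundary is within Hausdorff distance $O(d^{(1-k)/2})$ of (3).*

*(c) For fixed $k,p$, for $\mu=0$ and large $d$, its points $z=|z|e^{i\varphi}$ satisfy*
$$
|z|=t^{-1}\Big[1+\hat d^{\,1-k}\big(\tfrac12+\cos2k\varphi\big)+O(d^{-k})\Big]. \tag{4}
$$

*(d) If $p<1$, then for every $d\ge2$ the spectral radius converges in probability to*
$$
\sup\big(\{r_0\}\cup\{|z|:\ |z|>r_0,\ \Lambda(z)\ge1\}\big).
$$

*In (a)–(c), every point of the boundary is approached by eigenvalues w.h.p.*

The proof is in Appendix E. For $\mu\ne0$ the lobes of (3) have size of order $d^{(3-k)/2}$, so the error in (b) is smaller by a factor $1/d$. For $\mu=0$ the curve (3) is a circle, and (4) shows that this prediction is not exact: opposite feedbacks leave $2k$ lobes, even when $p=1$. Finally, $r_0\to\infty$ if $d\to\infty$ with $pd$ fixed. By (d), no bounded curve depending only on $k$, $\mu$ and the mean degree can enclose all the eigenvalues.

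*Polytrochoid spectra.*—Suppose that all $k_j\ge3$, that all weights have modulus at most one, and that $\mathbb E|w|^2\ge\kappa_0$ in every layer. If $(d-1)\kappa_0>36d^{2/3}$, then the closure of $\Omega_\infty$ lies in the tame set $\{|z|>2d^{1/3}\}$ (Appendix E). Theorem 1 then gives the whole outer boundary for any such mixture of lengths and weights, with or without dilution.

In particular, suppose that layer $j$ has deterministic feedback and weights of constant modulus $w_j$. The cavity field $g_j$ then depends only on the layer. Put $s_j=\sum_{i=1}^{k_j-1}|w_jg_j|^{2i}$. Then $\Lambda$ is the Perron root of the matrix $((1-\delta_{ij})s_j)$, and $\Lambda=1$ becomes
$$
\sum_j\frac{s_j}{1+s_j}=1 .
$$
For two types of layer, this is the condition from which the polytrochoids of [2] are derived.

*Discussion.*—The eigenvalues can stay strictly inside the spectrum of the limiting operator. Take $p=1$ and $\mu=0$. The tree almost surely contains arbitrarily large regions of purely positive feedback, so the spectrum of $M_{\mathcal T}$ contains the hypotrochoid of Corollary 3(a) (Appendix E). For large $d$, its tips lie outside the curve (4). Theorem 1(i) therefore cannot be obtained from a bound on the spectrum of the limit.

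Without sign symmetry there may be outliers, such as a Perron eigenvalue. The bulk is still confined.

**Proposition 4.** *Drop the sign symmetry, and let $U$ be tame. The expected fraction of eigenvalues in any compact subset of $\Omega_\infty$ tends to zero.*

This covers the $0/1$ adjacency matrices of layered cycle digraphs. We do not prove that their eigenvalues reach the boundary. Nor do we treat the density inside the boundary, unbounded degrees, or the dense ensembles of [2].

## Appendix A: Cavity fields and a determinant identity

Throughout, $C$ and $c$ denote positive constants independent of $N$, which may change from line to line. In Appendices A–C, $U$ is tame.

**Lemma 5.** *For each compact $K\subset U\setminus\{\infty\}$ there are $C$ and $\theta\in(0,1)$ such that the following hold on $K$.*

*(a) $C^{-1}\le|g_e|,|G_v|\le C$, and $|\Gamma(\gamma)|\le C\theta^{|\gamma|}$.*

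*(b) If two configurations agree within distance $R$ of $e$, the ratio of their values of $g_e$ is within $C\theta^R$ of $1$. Moreover, $g_e$ is uniformly continuous in the configuration, for the product topology.*

*(c) The limit (2) exists and is continuous, and $S_n\ge\Lambda^n/C$. For each $\lambda>\max_K\Lambda$, we have $S_n\le C_\lambda\lambda^n$.*

*Proof.* The identities (1) persist on $U\setminus\{\infty\}$, which gives the lower bounds in (a).

Choose a smooth domain containing $K$ and $\infty$ whose closure lies in $U$. Its Green function with pole at $\infty$ is bounded below on $K$. Hence a holomorphic function that is bounded by $C$ on this domain, and vanishes to order $n$ at $\infty$, is at most $C\theta^n$ on $K$. Apply this to $\Gamma(\gamma)$, which vanishes to order at least $|\gamma|$. Apply it also to the difference of the two fields in (b), which vanishes to order at least $R/2$, and adjust $\theta$.

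The Taylor coefficients of $g_e$ at $\infty$ are polynomials in the weights. Vitali's theorem gives continuity in the configuration, and the space of configurations is compact.

Summing (b) along a walk shows that changing the weights beyond its end changes $|\Gamma|$ by a factor between $C^{-1}$ and $C$. In a concatenation $\gamma\gamma'$, the amplitude $\Gamma(\gamma')$ depends only on the branch through the first motif of $\gamma'$. Fixing the weights of this branch in $\Gamma(\gamma)$ makes the two factors independent. Thus $q(\gamma\gamma')\le Cq(\gamma)q(\gamma')$ and $S_{n+m}\le CS_nS_m$. Fekete's lemma gives the limit and the lower bound.

By (a) and Cauchy's estimate, $\log|g_e|$ is locally Lipschitz in $z$, uniformly in the configuration. So $S_n(z)\le e^{Cn|z-z'|}S_n(z')$ for nearby points. This gives continuity and, by compactness, the last assertion. ∎

Also, $\Lambda(z)\to0$ as $z\to\infty$.

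On any network we define $g_e$ and $G_v$ by lifting to the universal cover. They still satisfy (1). Let $B(z)$ be the matrix indexed by the incidences of $\mathcal G$ with $B(e,e')=b(e,f)$ if $(e,f)$ is a step and $f,e'$ are distinct incidences at the same node. All other entries are zero. The following identity is of Ihara–Bass type; versions for pairwise interactions appear in [15].

**Lemma 6.** *A point $z\in U\setminus\{\infty\}$ is an eigenvalue of $M$ if and only if $\det(1-B(z))=0$.*

*Proof.* Define $(J\psi)_{(v,a)}=\psi_v$ and $(Wx)_e=w_ex_{e^+}$, so that $M=J^TWJ$. Regard $g$, $\sigma$ and $G$ as diagonal matrices. On a motif $a$ of length $k$, we have $(Wg)^k=\tau_a$, where $\tau_a=\sigma_eg_e$ for every $e\in a$. By (1), $1-\tau_a=g_e/G_v\ne0$.

Put $Q=\sum_{i=1}^{k-1}(Wg)^i$ on each motif. Then $B=Q(JJ^T-1)$ and $1+Q=(1-\tau)(1-Wg)^{-1}$. Hence $1+Q$ is invertible, and
$$
(1+Q)^{-1}Q=\frac{Wg-\tau}{1-\tau}=(W-\sigma)G .
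$$
Sylvester's identity and (1) now give
$$
\det(1-B)=\det(1+Q)\,\det\big(1-J^T(W-\sigma)JG\big)=\det(1+Q)\,\det(z-M)\prod_vG_v .\qquad∎
$$

## Appendix B: Counting walks and excluding outliers

We use the tangle-free counting of [16]. The additional difficulty is that each amplitude depends on the whole network.

By sign symmetry, we may generate the weights as $\eta_ew_e\eta_{e^+}$, with independent uniform signs $\eta_e$. Let $\mathcal F$ be the σ-field generated by $\mathcal G$ and the $w_e$. The cavity fields are $\mathcal F$-measurable, and $\Gamma(\gamma)$ acquires one factor $\eta_e$ for each traversal of $e$. Call a tuple of walks *even* if it traverses every incidence an even number of times in total. A product of amplitudes and conjugate amplitudes has conditional mean zero unless its tuple is even.

A *pattern* is a finite graph of nodes and motifs. Each motif vertex has a layer $j$, and its incidences have distinct positions in $\mathbb Z/k_j\mathbb Z$, up to rotation. Each node has at most one incidence per layer. Write $\chi$ for the number of vertices minus the number of edges.

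Suppose a pattern has $V=o(\sqrt N)$ vertices, comprising $V_0$ nodes and $c_j$ motifs of layer $j$, and has $e_j$ incidences in layer $j$. The expected number of its injective embeddings in $\mathcal G$ is, in terms of falling factorials,
$$
(N)_{V_0}\prod_j\frac{k_j^{c_j}(N/k_j)_{c_j}}{(N)_{e_j}}=\big(1+O(V^2/N)\big)N^{\chi}. \tag{5}
$$

There are at most $C^bb^{2r}$ connected patterns with $b$ edges and cycle rank $r$: choose a spanning tree, then the other edges. Each has $\chi=1-r$. A union bound gives two facts.

- **(G1)** For any $A$ and $A'$ there is $r$ such that, with probability at least $1-N^{-A'}$, every connected subgraph with at most $A\log N$ edges has cycle rank less than $r$.
- **(G2)** Let $R_N=\lfloor c_0\log N\rfloor$ with $c_0$ small. W.h.p., no connected subgraph with at most $2R_N$ edges has two loops.

We also take $c_0$ so small that balls of radius $2R_N$ in $\mathcal T$ have at most $N^{1/10}$ vertices. A walk is *untangled* if each subwalk of at most $R_N$ steps covers at most one loop. By (G2), w.h.p. all walks are untangled.

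For a tuple of walks, let $H$ be the subgraph it covers, $2h$ the number of edges of $H$, $\chi=\chi(H)$, and $n$ the total number of steps. An even tuple has $n\ge2h$.

**Lemma 7.** *Fix $P$, $A$, a compact $K\subset U\setminus\{\infty\}$, and $\lambda>\max_K\Lambda$. Let $\theta$ be as in Lemma 5. Uniformly in $z_1,\dots,z_P\in K$, in $n\le A\log N$, and in $h$ and $\chi$,*
$$
\mathbb E\sum\prod_{i=1}^P|\Gamma(\gamma_i;z_i)|\le(\log N)^CN^\chi\lambda^h\theta^{\,n-2h}+N^{-10}. \tag{6}
$$
*The sum is over even $P$-tuples of untangled walks with these parameters. If it is restricted to tuples for which two components of $H$ are within distance $2R_N$ of each other, then $N^\chi$ may be replaced by $N^{\chi-1/2}$.*

*Proof.* Choose $\lambda'>\max_K\Lambda$ and $\varepsilon>0$ with $e^\varepsilon\lambda'\le\lambda$. By Lemma 5(b), there is a constant $R$ such that changing weights at distance more than $R$ from the motif of a step changes $|b|^2$ by a factor within $e^{\pm\varepsilon/2}$.

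Let $H^+$ be the $(R+2)$-neighbourhood of $H$. It has $O(\log N)$ edges and at most $P$ components. The sum in (6) is always at most $N^C$. By (G1), at the cost of the term $N^{-10}$, we may therefore assume that every such $H^+$ has bounded cycle rank.

*Segments.* Mark the endpoints of the walks and the vertices of degree at least three in $H$. The leaves of $H$ are endpoints, so there are $O(1)$ marks, and they cut $H$ into $O(1)$ paths. Trim a bounded number of edges from the ends of these paths. This gives vertex-disjoint node-to-node paths $s_i$ containing no marks, with $h-O(1)\le\sum|s_i|\le h$.

By evenness, each $s_i$ is traversed completely at least twice, possibly in opposite directions. Select two traversals of each. The rest of the tuple consists of $O(1)$ subwalks of total length at least $n-2h$. Apply Lemma 5(a) to these subwalks, and $2xy\le x^2+y^2$ to the selected pairs. The product in (6) is then bounded by $O(1)$ terms of the form
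$$
C\theta^{\,n-2h}\prod_i|\Gamma(s_i)|^2 ,
$$
where each $s_i$ has been given an orientation and one of the points $z_1,\dots,z_P$.

*Averaging over weights.* We claim that
$$
\mathbb E\Big[\prod_i|\Gamma(s_i)|^2\,\Big|\,\mathcal G\Big]\le Ce^{\varepsilon h}\prod_iq(s_i). \tag{7}
$$
Repeatedly delete from $H^+$ the leaves not in $H$, and call the result $H^*$. It has $O(1)$ vertices of degree at least three, and $H^+$ consists of $H^*$ with disjoint pendant trees attached.

Call a step of $s_i$ *good* if its motif is more than $R+2$ away, along $s_i$, from the ends of $s_i$ and from all vertices of degree at least three in $H^*$. All but $O(1)$ steps are good. In a good step, recompute the cavity fields with fixed values for all weights at distance more than $R$ in the cover. In the other steps, replace the cavity fields by $1$. This changes $|\Gamma(s_i)|^2$ by a factor between $C^{-1}e^{-\varepsilon|s_i|/2}$ and $Ce^{\varepsilon|s_i|/2}$. The same is true for a walk with the same word in $\mathcal T$.

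The modified amplitudes involve only motifs on the $s_i$ and in the pendant trees attached to them. Their joint law is therefore the same as in independent copies of $\mathcal T$. This proves (7).

*Counting.* The marked pattern $H$ is determined by the words of the $s_i$ and $O(1)$ further choices. There are $(\log N)^{O(1)}$ choices of their lengths. For given lengths, summing over the words gives $\prod_iS_{|s_i|}\le C\lambda'^h$.

Given $H$, there are $(\log N)^{O(1)}$ untangled walks in it of length at most $A\log N$. Indeed, such a walk splits into $O(1)$ pieces of at most $R_N$ steps. Each piece consists of a simple path, some turns around a loop, and another simple path, any of which may be absent. Since $H$ has bounded cycle rank, it has $O(1)$ loops and $O(\log^2N)$ simple paths.

Multiplying by the expected number (5) of embeddings proves (6). For the last assertion, add to $H$ a shortest path joining two components. There are at most $N^{1/10+o(1)}$ choices for this path, and it lowers $\chi$ by one. The bound (7) is unchanged. ∎

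*Proof of Theorem 1(i).* The norm of $M$ is bounded, so it suffices to treat a compact $K\subset\Omega\setminus\{\infty\}$. Take a compact neighbourhood $K'$ of $K$ in this set. Choose $\lambda\in(\max_{K'}\Lambda,1)$, and put $\kappa=\max(\lambda,\theta^2)$.

Each entry of $B^\ell$ is a sum of $\Gamma(\gamma)$ over walks of length $\ell$. Let $B_\ell$ be the matrix obtained by keeping only untangled walks, so that $B_\ell=B^\ell$ w.h.p. Two walks contributing to the same entry have a connected union, and so $\chi\le1$. For $\ell=O(\log N)$, Lemma 7 gives
$$
\mathbb E\|B_\ell(z)\|_{\rm HS}^2\le(\log N)^CN\kappa^\ell+N^{-9}\qquad(z\in K').
$$
Choose $\ell_1=O(\log N)$ with $\kappa^{\ell_1}\le N^{-5}$. The squared norm is subharmonic in $z$, so its supremum on $K$ is at most $C$ times its integral over $K'$. Markov's inequality gives, w.h.p.,
$$
\sup_K\|B^{\ell_1}\|\le1/N. \tag{8}
$$
Thus $1-B$ is invertible on $K$, and Lemma 6 applies. ∎

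## Appendix C: Eigenvalues on the boundary

We prove Theorem 1(ii). Let $z_0\in U\cap\partial\Omega$, and let $D\ni z_0$ be an open disc with closure in $U\setminus\{\infty\}$. Let $\mathcal E$ be the event that $D$ contains no eigenvalue. We show that $\mathbb P(\mathcal E)\to0$.

Choose $z_1\in\Omega$ so close to $z_0$ that, with $r=\operatorname{dist}(z_1,\partial\Omega)$, the closed disc of radius $3r$ about $z_1$ lies in $D$. Use the coordinate $\zeta=(z-z_1)/r$. Then $\Lambda<1$ for $|\zeta|<1$, and $\Lambda(\zeta_*)=1$ at some point with $|\zeta_*|=1$. Take $\theta$ from Lemma 5 for $|\zeta|\le3$. Write $[f]_m$ for the coefficient of $\zeta^m$ in $f$.

A walk is *closed* if it returns to its initial node and its first and last layers differ. Then $\operatorname{Tr}B^\ell$ is the sum of $\Gamma$ over closed walks of length $\ell$. A loop $\gamma$ with $\ell$ steps gives $2\ell$ closed walks. Its contribution to $\operatorname{Tr}B^\ell/\ell$ is the sum $Y_\gamma$ of the amplitudes of its two orientations.

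*Step 1: a coefficient with large variance.* Call a word $x$ *cyclic* if its first and last layers differ. Let $\mathcal T_x$ be the network with a single rooted loop spelled by $x$, completed by trees and given independent weights. Let $\Gamma_x^\pm$ be the amplitudes of the two orientations, and $Y_x=\Gamma_x^++\Gamma_x^-$. Put $\|f\|_\ell^2=\sum_{|x|=\ell}\mathbb E|f_x|^2$, summing over cyclic words.

By Lemma 5(a,b), closing a walk into a loop changes the modulus of its amplitude by a factor between $C^{-1}$ and $C$. In particular,
$$
\|\Gamma^\pm(\zeta)\|_\ell^2\le CS_\ell(\zeta). \tag{9}
$$
We claim that for every large $L$ there are $\ell\in[L,2L+2]$ and $m\in[cL,CL]$ with
$$
\|[Y]_m\|_\ell\ge c/L. \tag{10}
$$

By Lemma 5(c), $S_L(\zeta_*)\ge c$. Since $\Lambda(\zeta_*)>0$, at least two layers have $k_j\ge2$ and weights that are not almost surely zero. A word that is not cyclic becomes cyclic on appending a letter $(j,1)$ from one of these layers, and this reduces its mean square by at most a constant factor. Hence $\|\Gamma^+(\zeta_*)\|^2_{\ell_0}\ge c$ for some $\ell_0\in\{L,L+1\}$.

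We must exclude cancellation between the two orientations. At $\zeta_*$, put $\rho_x=\Gamma_x^-/\Gamma_x^+$ wherever $\Gamma_x^+\neq0$. If the events $|1+\rho_x|\ge1/4$ carry half of $\|\Gamma^+\|^2_{\ell_0}$, then $\|Y(\zeta_*)\|_{\ell_0}\ge c$.

Otherwise, sort the weighted loops with $|1+\rho_x|<1/4$ by their first and last letters, and by their weights within distance $R$ of the root, up to precision $\delta$. The number of classes does not depend on $L$, so one class contributes at least a constant to $\|\Gamma^+\|^2_{\ell_0}$.

Take independent networks $\mathcal T_x$ and $\mathcal T_{x'}$. Detach the last motif of each from its root, and attach it to the root of the other. When their first and last letters agree, the result has the law of $\mathcal T_{xx'}$. Suppose that both networks belong to the chosen class, and that the constants $R$ and $1/\delta$ are large. Then
$$
\Gamma_{xx'}^\pm=\Gamma_x^\pm\Gamma_{x'}^\pm(1+\epsilon_\pm),\qquad|\epsilon_\pm|\le1/100 .
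$$
This follows from Lemma 5(b), using its exponential bound far from the two junctions and uniform continuity near them. Since $|\rho_x\rho_{x'}-1|<9/16$, we obtain $|1+\rho_{xx'}|\ge1$. Thus $\|Y(\zeta_*)\|_{2\ell_0}\ge c$.

In either case, $\|Y(\zeta_*)\|_\ell\ge c$ for some $\ell\in[L,2L+2]$. Cauchy's estimates on $|\zeta|=3$ and $|\zeta|=1/2$, together with (9), give
$$
\|[Y]_m\|_\ell\le\min\big(C^\ell3^{-m},\ C2^m\lambda_0^{\ell}\big)
$$
for a constant $\lambda_0<1$. In $Y(\zeta_*)=\sum_m[Y]_m\zeta_*^m$, the terms with $m<cL$ or $m>CL$ therefore have total norm $o(1)$. This proves (10).

Choose $\alpha\in\{1,i\}$ so that $y_x=\operatorname{Re}(\alpha[Y_x]_m)$ satisfies
$$
v:=\frac1{2\ell}\|y\|_\ell^2\ge cL^{-3}. \tag{11}
$$

*Step 2: a spectral gap makes the coefficient small.* Work on the event, which holds w.h.p., that all walks are untangled and that (8) holds on $|\zeta|\le1/2$. On this disc, $\|B^n\|\le N^{C-\lfloor n/\ell_1\rfloor}$. Hence
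$$
F=\sum_{n\ge1}\frac{\operatorname{Tr}B^n}{n}=-\log\det(1-B)
$$
converges there, and $|F(0)|\le N^C$.

On $\mathcal E$, Lemma 6 shows that $F$ extends holomorphically to $|\zeta|<3$, where $-\operatorname{Re}F\le CN$. The Borel–Carathéodory inequality gives $|[F]_m|\le N^C3^{-m}$. By Cauchy's estimate, the terms with $n\le\log N$ contribute at most $N^C3^{-m}$ to $[F]_m$. None of these constants depends on $L$.

Take $L=\lceil A\log N\rceil$, with $A>1$ so large that both bounds are at most $1/N$ for the $m$ of Step 1. Next choose $L_2=O(\log N)$ with $L_2\ge2L+2$, so large that the terms with $n>L_2$ contribute at most $1/N$. This is possible by Cauchy's estimate on $|\zeta|=1/2$. With $I=(\log N,L_2]$, we conclude that on $\mathcal E$, apart from an event of probability $o(1)$,
$$
\Big|\sum_{n\in I}\frac{[\operatorname{Tr}B^n]_m}{n}\Big|\le\frac3N. \tag{12}
$$

*Step 3: conditional Gaussian fluctuations.* From now on we extract coefficients by Cauchy's formula on $|\zeta|=1$, where $\Lambda\le1$. Lemma 7 applies there with any $\lambda>1$, so the factor $(\log N)^C\lambda^h$ may be replaced by $N^{o(1)}$. A union of closed walks has no leaves. Thus $\chi\le0$, with equality only for a disjoint union of loops.

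Split the untangled closed walks with lengths in $I$ into loops traversed once, walks that are even by themselves, and the rest. Write their contributions to $F$ as $\sum_\gamma Y_\gamma+Z_0+Z$. The term $Z_0$ is $\mathcal F$-measurable.

In $\mathbb E|Z|^2$, even pairs with $\chi\le-1$ contribute $N^{-1+o(1)}$. If $\chi=0$, the two walks must lie on the same loop, because neither is even by itself. Each winds at least three times, so $n-2h\ge2n/3\ge\log N$. Therefore
$$
\mathbb E|[Z]_m|^2\le N^{-c}. \tag{13}
$$

For a loop $\gamma$, write $\operatorname{Re}(\alpha[Y_\gamma]_m)=\eta_\gamma y_\gamma$, where $\eta_\gamma=\prod_{e\in\gamma}\eta_e$ and $y_\gamma$ is $\mathcal F$-measurable. Put
$$
\xi=\sum_{|\gamma|\in I}\eta_\gamma y_\gamma,\qquad V=\sum_{|\gamma|\in I}y_\gamma^2 .
$$
For fixed $P$, the moment $\mathbb E[\xi^P\mid\mathcal F]$ is the sum of $\prod_iy_{\gamma_i}$ over even tuples of loops. Let $\mathfrak m_P$ be the $P$th moment of a standard Gaussian. Tuples consisting of $P/2$ distinct loops, each taken twice, occur equally often in this moment and in $\mathfrak m_PV^{P/2}$.

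Every other tuple in either expression is even and has bounded multiplicity. It either has $\chi\le-1$, or consists of disjoint loops one of which is repeated at least four times. In the latter case $n-2h\ge2\log N$. Lemma 7 thus gives
$$
\mathbb E\,\big|\mathbb E[\xi^P\mid\mathcal F]-\mathfrak m_PV^{P/2}\big|\le N^{-c}. \tag{14}
$$

*Step 4: the conditional variance is not small.* Call a loop of length $\ell$ and word $x$ *clean* if the $R_N$-neighbourhood of the loop in $\mathcal T_x$ embeds injectively around it. Let $V'\le V$ be the sum of $y_\gamma^2$ over clean loops of length $\ell$.

Couple the weights in this neighbourhood with those of $\mathcal T_x$. Lemma 5(b) gives
$$
|y_\gamma^2-y_x^2|\le CL\theta^{R_N}\hat y_x^2 ,
$$
where $\hat y_x$ is the average of $|\Gamma_x^+|+|\Gamma_x^-|$ over $|\zeta|=1$. By (9), $\|\hat y\|_\ell\le N^{o(1)}$. The neighbourhood is a pattern with $\chi=0$ and at most $N^{1/10+o(1)}$ vertices. So (5) gives $\mathbb EV'=v+O(N^{-c})$.

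In the same way, pairs of clean loops with disjoint neighbourhoods contribute $v^2+O(N^{-c})$ to $\mathbb EV'^2$. For the other pairs, apply Lemma 7 to $(\gamma,\gamma,\gamma',\gamma')$. There are three cases:

- If the loops coincide, then $n-2h=2\ell$.
- If they are distinct and meet, then $\chi\le-1$.
- If they are disjoint, the last assertion of the lemma applies.

Each case contributes $O(N^{-c})$. Hence $\operatorname{Var}V'=O(N^{-c})$. By (11) and Chebyshev's inequality, $V\ge c(\log N)^{-3}$ w.h.p.

*Conclusion.* By (14) and Step 4, the conditional moments of $\xi/\sqrt V$ converge in probability to those of a standard Gaussian. Its conditional distribution function therefore converges uniformly, in probability. So for any fixed $c'>0$ and any $\mathcal F$-measurable $X$,
$$
\mathbb P(|\xi-X|\le N^{-c'})\to0 .
$$
By (12) and (13), this inequality holds on $\mathcal E$, apart from an event of probability $o(1)$, with $X=-\operatorname{Re}(\alpha[Z_0]_m)$ and a small $c'$. Thus $\mathbb P(\mathcal E)\to0$. ∎

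## Appendix D: Finite clusters

We prove Theorem 2. Put $U=U_{\rm cl}$ and $U'=U\setminus\{\infty\}$, and note that $0\in\mathcal S$. Here "bounded" means locally uniformly bounded on $U'$. Bounds near $\infty$ follow from the Neumann series.

The use of Montel's theorem to turn the absence of zeros into bounds comes from work on partition functions [17]. We need the following form.

**(M)** Let $f_n,a_n,b_n$ be holomorphic on $U'$. Suppose that $a_n\to a$ and $b_n\to b$ locally uniformly, with $a\not\equiv b$. If $f_n$ never equals $a_n$ or $b_n$, and the $f_n$ are uniformly bounded on some open set, then they are bounded.

To see this, apply Montel's theorem to $(f_n-a_n)/(b_n-a_n)$ away from the zeros of $a-b$. Use the maximum principle near those zeros.

It suffices to bound $G_v$ and $G_{uv}$ over all tree clusters. Indeed, $g_e$ is the function $G_v$ of a smaller cluster. Equation (1) then bounds $1/G_v$, and $\Gamma=G_{uv}/G_u$. Vitali's theorem transfers these bounds to $\mathcal T$.

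*Diagonal entries.* In a tree cluster, the only simple directed cycles are the motifs. By Cramer's rule, $G_v$ is therefore a ratio of products of characteristic polynomials of clusters. It is holomorphic and has no zeros on $U'$.

Call a layer *active* if $k_j\ge2$ and its feedback is not almost surely zero. If fewer than two layers are active, (1) shows that $G_v$ is the Green's function of a cluster of bounded size. Compactness then gives the bound.

Otherwise, fix two active layers, of lengths $k$ and $k'$, and nonzero feedbacks $\omega,\omega'$ in them. Suppose first that $v$ has no motif in the first of these layers. Attach one at $v$ using new nodes, with or without a motif of the second layer at one of the new nodes. This multiplies the characteristic polynomial by $1-\sigma G_v$ and by a factor with no zeros in $U'$, where
$$
\sigma=\omega z^{1-k}\qquad\text{or}\qquad\sigma=\frac{\omega z^{2-k}}{z-\omega'z^{1-k'}} .
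$$
Both enlarged networks are clusters. So $G_v$ omits two distinct holomorphic functions $1/\sigma$, and (M) bounds it.

Now suppose that $v$ has an incidence $e$ in that layer. The previous case bounds $g_e$ and $\sigma_e$. The functions $g_e/G_v=1-g_e\sigma_e$ are thus bounded, have no zeros, and equal $1$ at $\infty$. By Hurwitz's theorem, they are locally uniformly bounded away from zero. So $G_v$ is bounded.

*Off-diagonal entries.* Walks of one step are now covered. Let the walk from $u$ to $v$ have at least two steps, with $G_{uv}\not\equiv0$. Then two layers, say $1$ and $2$, have length at least two and admit nonzero weights.

The ratio $G_{uv}/G_u$ does not depend on the other branches at $u$, and $G_{uv}/G_v$ does not depend on those at $v$. We may therefore assume that $u$ and $v$ each lie in only one motif.

Join $v$ to $u$ by a directed path of one or two nonzero edges, belonging to new motifs in layers $1$ and $2$. The first and last layers can be chosen to avoid those already used at $v$ and $u$. A finite list of such connectors suffices, and the result is a cluster with one loop.

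The matrix on the new nodes is nilpotent. Eliminating them leaves a $2\times2$ self-energy $\Sigma$ on $\{u,v\}$, which is a polynomial in $1/z$. Its entry $\Sigma_{vu}$ is a nonzero multiple of $1$ or of $1/z$. Flipping the two signs of the connector at $v$ reverses the signs of $\Sigma_{uv}$ and $\Sigma_{vu}$, and gives another cluster.

Let $\mathbf G$ be the block of the Green's function of the tree cluster on $\{u,v\}$. For both choices of sign, $\det(1-\Sigma\mathbf G)=\beta\mp X$ has no zero in $U'$, where
$$
\beta=1-\Sigma_{uu}G_u-\Sigma_{vv}G_v+\det\Sigma\,\det\mathbf G,\qquad X=\Sigma_{vu}G_{uv}+\Sigma_{uv}G_{vu}.
$$
Now $\det\mathbf G$ is $G_u$ times the value of $G_v$ after deleting $u$, so it is bounded. Hence $\beta$ and $G_{uv}G_{vu}$ are bounded. Since $\beta(\infty)=1$, every sequence of these functions has a subsequence along which $\beta$ has a nonzero limit. Applying (M) with $\pm\beta$ bounds $X$.

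The two terms of $X$ have bounded sum and bounded product, so each is bounded. This bounds $G_{uv}$, and proves that $U_{\rm cl}$ is tame.

*Occurrence of clusters.* Assume that $\nu_j(\{0\})>0$ for all $j$. Let an open set $O$ contain an eigenvalue of some cluster.

If the cluster is a tree, then by (G2) the graph $\mathcal G$ w.h.p. contains a diverging number of well-separated copies of its pattern. If it has a loop, (5) shows that the number of embeddings has mean tending to $1$. The second moment is bounded, because a union of two copies has $\chi\le0$. So a copy exists with probability bounded away from zero.

Given a copy, there is a fixed positive probability that its weights are close to the prescribed ones and that all other motifs touching it have zero weights. It is then a direct summand of $M$ with an eigenvalue in $O$. Thus $O$ contains an eigenvalue with probability bounded away from zero, and w.h.p. in the case of a tree.

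Every point of $\partial\Omega_\infty$ lies in $\mathcal S$ or in $U\cap\partial\Omega$. By Theorem 1 and the preceding paragraph, $\Omega_\infty$ is spectrum-free and no spectrum-free open set meets its boundary. ∎

## Appendix E: Derivation of the boundary curves

*Tame sets.* Suppose that all weights have modulus at most one, and let $0<x\le1$. If $|z|>1/x+\sum_jx^{k_j-1}$, induction from the leaves of a finite tree gives $|g_e|,|G_v|\le x$ and $|\Gamma|\le1$. By Vitali's theorem, this region is tame.

If all $k_j\ge3$, take $x=d^{-1/3}$. For $|z|>2d^{1/3}$ we then also have $|g_e|\ge1/(2|z|)$. Keeping only the letters $(j,1)$ gives $\Lambda\ge(d-1)\kappa_0/(4|z|^2)$. This exceeds $1$ on $|z|=3d^{1/3}$ when $(d-1)\kappa_0>36d^{2/3}$, which proves the assertion about mixtures.

For the ensemble of Corollary 3, put
$$
\psi(g)=1/g+(d-1)g^{k-1},\qquad t_c=[(d-1)(k-1)]^{-1/k}<1 ,
$$
so that $\psi(t_c)=r_0$ and $\psi'(t_c)=0$. For $|z|>r_0$, the same induction gives $|g_e|\le t_c$ and $|1/G_v|\ge1/t_c-t_c^{k-1}$. So this region is tame.

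*Proof of Corollary 3(a).* The map $\psi$ is injective on $|g|<t_c$, since for nonzero $g,g'$ in this disc
$$
|\psi(g)-\psi(g')|\ge|g-g'|\big(|gg'|^{-1}-(d-1)(k-1)t_c^{k-2}\big).
$$
On its image, every cavity field equals $g=\psi^{-1}(z)$, and $G_v=g/(1-g^k)$. The image is therefore tame, and $\Lambda=(d-1)\sum_{i=1}^{k-1}|g|^{2i}$. The inequality of arithmetic and geometric means shows that this expression exceeds $1$ at $|g|=t_c$. Hence $t<t_c$, and $\partial\Omega=\psi(\{|g|=t\})$ lies in the tame set. Apply Theorem 1. ∎

As $z$ approaches this curve from outside, the row $(G_{ov})_v$ lies in $\ell^2$ and its norm diverges. The curve thus consists of approximate eigenvalues of $M_{\mathcal T}^T$, with finitely supported approximate eigenvectors. Up to signs, these vectors can be moved to any large ball of positive feedback. This proves the assertion in the Discussion.

*Proof of Corollary 3(b,c).* For large $d$ and $|z|\ge\hat d^{1/2}/2$, the induction gives $|g_e|\le2/|z|$, and then $zg_e=1+o(1)$ uniformly. Hence $\Lambda=(1+o(1))\hat d/|z|^2$. So $\partial\Omega_\infty$ lies in the annulus $\frac12\le|z|\hat d^{-1/2}\le2$, inside the tame set, and meets every ray. We work in this annulus, and put $m_2=\mathbb E|g_e|^2$.

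Consider a walk whose motifs are all present. At a node where it changes motif, write its cavity field as $g^\circ/(1-g^\circ\sigma)$. Here $\sigma$ is the self-energy of the next motif, and $g^\circ$ is the field with that motif deleted. We have $|g^\circ\sigma|=O(d^{-k/2})$. The fields $g^\circ$ and the remaining fields in $\Gamma$ are independent, and $\mathbb E|g^\circ|^2=m_2(1+O(d^{-k/2}))$. It follows that
$$
\Lambda=\hat d\,(m_2+\dots+m_2^{k-1})\,(1+O(\delta)),\qquad\delta=d^{-k/2}. \tag{15}
$$

If $\mu=0$, then (15) holds with $\delta=d^{-k}$. To see this, average over the feedback signs of the successive motifs, starting at the beginning of the walk. Each sign occurs in only one of the factors $|1-g^\circ\sigma|^{-2}$ not yet averaged. Its average is $1+O(d^{-k})$, because the linear term cancels. The same cancellation improves the estimate of $\mathbb E|g^\circ|^2$.

In both cases, $\Lambda=1$ implies $m_2=t^2(1+O(\delta))$.

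Now write $zg_e=1/(1-s)$, where $s$ is a sum of $d-1$ independent terms of size $O(d^{-k/2})$. Thus $s=o(1)$ and $\operatorname{Var}s=O(d^{1-k})$. With $\bar g=\mathbb Eg_e$, we have $\mathbb Es=\mu\hat d\,\bar g^{k-1}/z$. Expanding about the mean gives
$$
m_2=|\bar g|^2\big(1+O(d^{1-k})\big),\qquad z=1/\bar g+\mu\hat d\,\bar g^{k-1}+O(d^{3/2-k}).
$$
On $\Lambda=1$ we have $|\bar g|=t(1+O(d^{-k/2}))$, so $z$ is within $O(d^{(1-k)/2})$ of (3). After scaling by $t$, the curve (3) is $C^1$-close to the unit circle. Since $\partial\Omega_\infty$ meets every ray, the converse distance bound follows. This proves (b).

If $\mu=0$, then $s$ is symmetric and $\mathbb E|s|^4=O(d^{2-2k})$. Therefore
$$
\begin{aligned}
|z|^2m_2&=1+\mathbb E|s|^2+2\operatorname{Re}\mathbb Es^2+O(d^{2-2k})\\
&=1+\hat d\,|z|^{-2k}(1+2\cos2k\varphi)+O(d^{2-2k}).
\end{aligned}
$$
Inserting $m_2=t^2(1+O(d^{-k}))$ and $t^2=\hat d^{-1}(1+O(1/d))$ gives (4). ∎

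*Proof of Corollary 3(d).* Theorem 1(i) gives the upper bound. If the supremum exceeds $r_0$, it is attained on $\partial\Omega$, and Theorem 1(ii) gives the lower bound.

It remains to show that the spectral radius is at least $r_0-o(1)$. On the tree with all weights $1$, the function $G_o=g/(1-g^k)$ is singular at $r_0$, because $\psi'(t_c)=0$. Hence $\limsup_n\big((M_{\mathcal T}^n)_{oo}\big)^{1/n}\ge r_0$, and large finite balls have Perron eigenvalue at least $r_0-o(1)$. If all feedbacks are $-1$ instead, the spectrum is rotated by $e^{i\pi/k}$. In either case, these tree clusters occur w.h.p. by Appendix D. ∎

*Proof of Proposition 4.* Lemma 5 does not use sign symmetry. The complement $X$ of $\Omega_\infty$ is compact and has connected complement. Given a finite $z_0\in\Omega_\infty$, Runge's theorem provides a polynomial $f$ with $|f|<1$ near $X$ and $|f|>2$ on a neighbourhood $O$ of $z_0$.

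Choose a contour in $\Omega_\infty$ that surrounds $X$ and on which $|f|<1$. By Lemma 5(c), $\mathbb E\sum_v|G_{ov}|^2$ is bounded on this contour. Cauchy's formula then gives $\mathbb E\sum_v|f(M_{\mathcal T})^n_{ov}|^2\le C$ for all $n$. Schur's inequality and local convergence to $\mathcal T$ yield
$$
\limsup_{N\to\infty}\frac1N\,\mathbb E\,\#\{\text{eigenvalues in }O\}\le4^{-n}\limsup_{N\to\infty}\frac1N\,\mathbb E\|f(M)^n\|_{\rm HS}^2\le C4^{-n}.
$$
Let $n\to\infty$, and use compactness and the bound on $\|M\|$. ∎
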